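# No Close Calls: A Simpler Privacy Proof for the Sparse Vector Technique

Claude

*Autonomous unpublished manuscript*

## Abstract

The sparse vector technique (SVT) reports which queries in a stream exceed a noisy threshold, at a privacy cost that does not grow with the number of negative answers. Liu, Wang, Liu, Li and Chen proved that it is differentially private for queries of bounded sensitivity whenever the log-density of the threshold noise and the log-tail of the query noise are Lipschitz. The standard proofs compare two neighboring datasets at two different values of the noise. We give a simpler proof in which every estimate concerns one dataset. Given the output, there is a fixed positive probability that no comparison was close to a tie, and in that event the same noise gives the same output on every neighbor. The proof consists of three inequalities, one for each assumption. It covers adaptive queries and threshold resampling without a composition theorem, and it recovers the original constants, including those for monotonic queries.

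## 1 Introduction

The sparse vector technique [6, 7] is a basic tool of differential privacy (DP). It receives a stream of queries of sensitivity $\Delta$, compares each noisy result with a noisy threshold, and stops after $c$ positive answers. The main theorem of Liu et al. [10, Theorem 2] gives general conditions under which this is private: the log-density of the threshold noise and the logarithm of the upper tail of the query noise should both be Lipschitz. This admits exponential query noise, on which their algorithm is built.

The simplest earlier argument we know that reaches this theorem is due to Lyu, Su and Li [11], and the proof in [10] has the same form. It writes the probability of an output as an integral of a product with one factor per query. It then compares each factor on a dataset $D$ with the corresponding factor on a neighbor $D'$ at a different threshold (cf. Section 2.2.1). The data and the noise change together, so the reader must track both through separate estimates for negative and positive answers.

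Our proof separates the two changes. Call a run *clear* if its noisy results stay $\Delta$ away from their noisy thresholds. Changing one record cannot change any answer of a clear run. It therefore suffices to show that clear runs carry at least an $e^{-\varepsilon}$ fraction of the probability of each output. This statement involves only one dataset, and it takes two steps. The query noise opens an empty interval of length $2\Delta$ just above the threshold, and the threshold noise moves the threshold to the middle of that interval.

Our contributions are as follows:

1. We prove the theorem of Liu et al. by this argument (cf. Theorem 1). The whole proof is in Appendix A and uses no external lemma. The shifts $\Delta$ and $2\Delta$ are the classical ones [7, 11]. The simplification is the reduction to clear runs.
2. We deduce their privacy guarantee for Laplace threshold noise and exponential query noise. If at least $2c$ queries are allowed, there is an input on which all three of our inequalities are equalities (cf. Theorem 2).
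3. We show that the tail assumption is necessary, with some finite constant, if fixed noise distributions are to give one pure DP guarantee for all sensitivity-$\Delta$ streams of every length (cf. Theorem 3).

## 2 Preliminaries

This section fixes the privacy notion (cf. Definition 1), describes SVT (cf. Algorithm 1), and recalls the earlier analysis.

### 2.1 Differential Privacy

**Definition 1 (Differential privacy [5]).** An algorithm $\mathcal M$ is $\varepsilon$-DP if
$$\Pr[\mathcal M(D)\in O]\le e^{\varepsilon}\Pr[\mathcal M(D')\in O]$$
for all neighboring datasets $D,D'$ and all sets $O$ of outputs.

If there are countably many outputs, it suffices to check them one at a time.

Throughout, every query $q$ has *sensitivity* at most $\Delta>0$, meaning that $|q(D)-q(D')|\le\Delta$ for all neighbors. The queries are *monotonic* if, for each pair of neighbors, either all satisfy $q(D')\le q(D)$ or all satisfy $q(D')\ge q(D)$.

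### 2.2 Sparse Vector Technique

> **Algorithm 1: SVT.**
>
> **Input:** dataset $D$, queries $q_i$, thresholds $T_i$, noise distributions $\mathcal N_1,\mathcal N_2$, limits $c\ge1$ and $k_{\max}$, option `RESAMPLE`.
>
> 1. Draw $\rho\sim\mathcal N_1$.
> 2. For $i=1,\dots,k_{\max}$:
>    - Draw $v_i\sim\mathcal N_2$.
>    - If $q_i(D)+v_i<T_i+\rho$, output $\bot$.
>    - Otherwise output $\top$. Halt if this is the $c$-th $\top$. If `RESAMPLE` is set, redraw $\rho\sim\mathcal N_1$.

We write $\mathcal M$ for this algorithm. The next query, its threshold and a decision to stop early may all be functions of the previous answers. A randomized analyst is handled by fixing its coins. We also allow $k_{\max}=\infty$. There are still only countably many outputs, since each contains at most $c$ symbols $\top$.

Put $m=c$ if `RESAMPLE` is set and $m=1$ otherwise. We draw the independent variables $\rho_1,\dots,\rho_m\sim\mathcal N_1$ and $v_1,v_2,\ldots\sim\mathcal N_2$ in advance and call them the *seed*.

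#### 2.2.1 Private Comparison

Without resampling, the earlier proofs [10, 11] start from the following formula, where $f_1$ is the density of $\mathcal N_1$:
$$\Pr[\mathcal M(D)=a]=\int f_1(z)\prod_{a_i=\bot}\Pr[q_i(D)+v_i<T_i+z]\prod_{a_i=\top}\Pr[q_i(D)+v_i\ge T_i+z]\,dz .$$
They bound the density, the negative factors and the positive factors at $(D,z)$ by their counterparts at $(D',z+\Delta)$. They then substitute to recover the formula for $D'$. For resampling, [10, Appendix B] cuts the stream into blocks and applies the composition theorem. We use neither the formula nor composition.

## 3 Privacy Analysis Revisit

We state the theorem with explicit constants, keeping only the parts of the Lipschitz conditions that are needed.

**Theorem 1 (Privacy of SVT).** *Let $\mathcal N_1$ have density $f_1$, and let $v\sim\mathcal N_2$. Suppose that $\varepsilon_1,\varepsilon_2\ge0$ satisfy, for every real $x$,*
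$$f_1(x)\le e^{\varepsilon_1}f_1(x+\Delta),\tag{1}$$
$$\Pr[v\ge x]\le e^{\varepsilon_2/c}\,\Pr[v\ge x+2\Delta].\tag{2}$$
*Then Algorithm 1, on queries of sensitivity at most $\Delta$, is $\varepsilon$-DP with $\varepsilon=m\varepsilon_1+\varepsilon_2$. For monotonic queries, $2\Delta$ may be replaced by $\Delta$ in (2).*

The proof is in Appendix A.

**Takeaways from Theorem 1.** *First*, it contains [10, Theorem 2] in full. Writing $F_2$ for the distribution function of $\mathcal N_2$, that theorem assumes that for all $b_1,b_2$ there are $k_1,k_2>0$ such that, for every $x$,
$$|\ln f_1(x)-\ln f_1(x+b_1)|\le k_1|b_1|,$$
$$|\ln(1-F_2(x))-\ln(1-F_2(x+b_2))|\le k_2|b_2|.$$
Taking $b_1=\Delta$ gives (1) with $\varepsilon_1=k_1\Delta$. Taking $b_2=2\Delta$ gives (2) with $\varepsilon_2=2ck_2\Delta$, because $\Pr[v\ge x]$ is the left limit of $1-F_2$ at $x$. For monotonic queries, take $b_2=\Delta$ and $\varepsilon_2=ck_2\Delta$. The constants $k_1,k_2$ may depend on the shifts, and $\mathcal N_2$ need not have a density.

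*Second*, the proof gives a stability property. Under (1) and (2), with the shift $2\Delta$, every dataset $D$ has a set of seeds of probability at least $e^{-\varepsilon}$ on which **all** of its neighbors produce the same output as $D$.

*Third*, only shifts to the right matter. The Laplace, exponential and Gumbel densities of scale $\Delta/\varepsilon_1$ all satisfy (1), since $e^{\varepsilon_1x/\Delta}f_1(x)$ is nondecreasing for each. The last two are therefore valid threshold noises, although [10, Table 1] excludes them. This agrees with earlier results of Ding et al. [3] and Durfee [4].

## 4 Construction

### 4.1 Overview

Fix a dataset and an output. For each query, mark on the real line its *gap*, the noisy result minus the noisy threshold. The output occurs exactly when the point $0$ separates the gaps labeled $\bot$ from those labeled $\top$. The proof replaces this separating point by a separating interval.

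① **Widen.** Require $[0,2\Delta)$ to separate the two groups. This further constrains only the positive answers, so by (2) it costs a factor of at most $e^{\varepsilon_2}$.

② **Center.** Require $[-\Delta,\Delta)$ to separate them instead. This is the previous event with the threshold noise translated by $\Delta$, so by (1) it costs a factor of at most $e^{m\varepsilon_1}$.

③ **Change the dataset.** Each gap moves by at most $\Delta$, so no answer changes. This costs nothing.

### 4.2 Query Perturbation with Exponential Noise

The algorithm SVT-Exp [10, Algorithm 2] uses Laplace threshold noise of scale $\Delta/\varepsilon_1$ and exponential query noise of rate $\lambda=\varepsilon_2/(2c\Delta)$, where $\varepsilon_1,\varepsilon_2>0$. It adds a data-independent correction to the thresholds, and it may append negatively answered queries to the end of the stream. The next statement recovers [10, Theorem 3] and shows that its constant is exact.

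**Theorem 2 (Privacy guarantee).** *On queries of sensitivity at most $\Delta$, SVT-Exp is $(\varepsilon_1+\varepsilon_2)$-DP without resampling and $(c\varepsilon_1+\varepsilon_2)$-DP with resampling. If $k_{\max}\ge2c$, no smaller pure DP parameter is valid for all such queries. For monotonic queries, the two guarantees also hold with rate $\lambda=\varepsilon_2/(c\Delta)$.*

The proof is in Appendix B.

## 5 Evaluation

We first compare the proof with earlier ones, and then ask whether its tail assumption could be dropped.

### 5.1 Baselines

There are two natural baselines. The integral proof of [11] is stated for Laplace noise, but it uses only (1) and (2). Coupling and alignment proofs [1, 3] instead match each seed for $D$ with a shifted seed for $D'$. They bound pointwise ratios of the density or mass function of the query noise. The hypothesis of [10] gives no such bound, since a tail with Lipschitz logarithm can be constant on an interval.

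**Table 1. Ingredients of the three arguments.**

| | Integral [10, 11] | Alignment [1, 3] | This paper |
|---|---|---|---|
| Needs more than a tail bound on $\mathcal N_2$ | no | yes | no |
| Uses a formula for the output probability | yes | no | no |
| Estimates probabilities of negative answers | yes | no | no |
| Compares $D$ and $D'$ at different noise values | yes | yes | no |

The proof of [11] is already short, and our gain lies mainly in structure. Each of the three assumptions, namely (1), (2) and sensitivity, is used once and by itself. The neighbor appears only in a final inclusion of events. Resampling needs no further argument, and the monotonic case only changes the interval.

### 5.2 Necessity of the Tail Condition

Theorem 2 shows that none of the three steps has slack in general. Moreover, no choice of threshold noise can make the assumption of step ① unnecessary.

**Theorem 3 (Necessity).** *Fix $c$, $\Delta$, the option `RESAMPLE`, and arbitrary distributions $\mathcal N_1,\mathcal N_2$ on $\mathbb R$. Suppose that, for one finite $\varepsilon$, Algorithm 1 is $\varepsilon$-DP for every finite $k_{\max}$, all thresholds and all queries of sensitivity at most $\Delta$. Then (2) holds for some finite $\varepsilon_2$.*

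The proof is in Appendix C. It plays no part in the proof of Theorem 1.

## 6 Related Work

SVT originates with Dwork, Naor, Reingold, Rothblum and Vadhan [6]. The textbook analysis of Dwork and Roth [7, Theorem 3.23] shifts the threshold by at most $\Delta$ and the noise of the positive query by at most $2\Delta$. Lyu, Su and Li [11, Theorems 2 and 5] treat several positive answers with one threshold, as well as monotonic queries. Their work is the closest to ours, and steps ① and ② rest on the same two noise inequalities. Zhu and Wang [13] analyze general noise through Rényi DP. The Lipschitz formulation proved here is that of Liu et al. [10], whose utility analysis and experiments are outside our scope.

A second line of work relates two executions explicitly, by approximate couplings [1] or by randomness alignment [3]. Cohen et al. [2] extend the threshold-shift argument to general private tests. One-sided noise appears in [1, 3, 4].

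Reasoning about near ties also has precedents. Hardt and Rothblum [8] and Kaplan, Mansour and Stemmer [9] bound the number of rounds close to the threshold in order to prove approximate DP. We instead bound from below the probability, given the output, that there is no such round. Step ① is a form of the memorylessness argument by which Miller, Peng and Xu [12, Lemma 4.4] separate the two largest exponentially shifted values. We are not aware of an earlier proof of the pure DP guarantee of SVT through clear runs.

## 7 Conclusion

Under the noise conditions of Liu et al., every output of SVT receives at least an $e^{-\varepsilon}$ share of its probability from runs that no single record can affect. This fact takes one use of each noise condition, and differential privacy follows from it immediately. The same argument handles adaptivity, resampling and monotonic queries.

## Appendix A. Proof of Theorem 1

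We must show that (1) and (2) imply $\Pr[\mathcal M(D)=a]\le e^{\varepsilon}\Pr[\mathcal M(D')=a]$ for all neighbors $D,D'$ and every output $a$, where $\varepsilon=m\varepsilon_1+\varepsilon_2$.

**Proof for the non-monotonic setting.** Fix $D$ and $a$. The sequence $a$ determines each $q_i$, each $T_i$, and the index $r(i)\le m$ of the threshold noise used at step $i$. With these fixed, define on the space of seeds
$$g_i=q_i(D)+v_i-T_i-\rho_{r(i)},$$
$$E(x,y)=\{\,g_i<x\text{ whenever }a_i=\bot,\ \text{ and }\ g_i\ge y\text{ whenever }a_i=\top\,\}.$$
A run follows $a$ exactly when each successive comparison agrees with $a$, so $\{\mathcal M(D)=a\}=E(0,0)$. We claim that
$$\Pr[E(0,0)]\ \le\ e^{\varepsilon_2}\Pr[E(0,2\Delta)]\ \le\ e^{\varepsilon}\Pr[E(-\Delta,\Delta)]\ \le\ e^{\varepsilon}\Pr[\mathcal M(D')=a].\tag{3}$$

① Condition on all noise except the $v_i$ with $a_i=\top$. This settles the $\bot$ constraints, which are the same in the first two events. The remaining constraints are $v_i\ge x_i$ in the first event and $v_i\ge x_i+2\Delta$ in the second, for constants $x_i$. They concern at most $c$ independent variables, so (2) gives the first inequality.

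② Condition on all the $v_i$. Adding $\Delta$ to each of $\rho_1,\dots,\rho_m$ lowers every $g_i$ by $\Delta$, so this translation of $\mathbb R^m$ carries $E(0,2\Delta)$ onto $E(-\Delta,\Delta)$. By (1), the joint density at any point is at most $e^{m\varepsilon_1}$ times the density at its translate. This gives the second inequality.

③ Replacing $D$ by $D'$, with the seed unchanged, moves every $g_i$ by at most $\Delta$. Hence $E(-\Delta,\Delta)\subseteq\{\mathcal M(D')=a\}$, which gives the third inequality. ∎

**Proof for the monotonic setting.** Step ① now leads to $E(0,\Delta)$, and step ② to $E(-\Delta,0)$. The first event is contained in $\{\mathcal M(D')=a\}$ if no query increases from $D$ to $D'$. The second is contained in it if no query decreases. ∎

**The stability property.** The event $E(-\Delta,\Delta)$ does not depend on $D'$, so on it $D$ and all its neighbors output $a$. These events are disjoint for different $a$. By (3), their total probability is at least $e^{-\varepsilon}\sum_a\Pr[\mathcal M(D)=a]=e^{-\varepsilon}$.

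## Appendix B. Proof of Theorem 2

**Proof of the guarantees.** Absorb the correction into $T_i$. The appending and stopping rules depend only on previous answers, so SVT-Exp is an instance of Algorithm 1. The Laplace density satisfies (1). The tail $\Pr[v\ge x]=e^{-\lambda\max(x,0)}$ satisfies (2) when $\lambda=\varepsilon_2/(2c\Delta)$, and its monotonic version when $\lambda=\varepsilon_2/(c\Delta)$. Theorem 1 applies. ∎

**Proof of exactness.** Fix neighbors $D\ne D'$. Take $a=(\bot,\top,\dots,\bot,\top)$ of length $2c$, and the queries
$$q_i(X)=T_i+(-1)^{i+1}\Delta\,\mathbf 1[X=D'],\qquad 1\le i\le2c.$$
Then $\{\mathcal M(D')=a\}=E(-\Delta,\Delta)$, so step ③ is an equality.

Each $\rho_r$ is used for a negative answer, and $v_i\ge0$. The $\bot$ constraints therefore force $\rho_r>0$ for every $r\le m$. Steps ① and ② thus use (2) and (1) only at positive arguments, where both are equalities. The three events have positive probability, so
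$$\frac{\Pr[\mathcal M(D)=a]}{\Pr[\mathcal M(D')=a]}=e^{m\varepsilon_1+\varepsilon_2}.\qquad∎$$

The resampling guarantee is printed in [10, Theorem 3] as $(c\varepsilon_1,\varepsilon_2)$-DP, while the proof there derives $(c\varepsilon_1+\varepsilon_2)$-DP. The latter implies the former: for probabilities $P$ and $Q$, the bound $P\le e^{c\varepsilon_1+\varepsilon_2}Q$ gives $P\le e^{c\varepsilon_1}Q+(1-e^{-\varepsilon_2})P\le e^{c\varepsilon_1}Q+\varepsilon_2$.

## Appendix C. Proof of Theorem 3

If the tail drops sharply somewhere, many copies of a query behave like one almost noiseless query. We can then imitate the counterexample for noiseless queries in [11, Theorem 3].

**Proof.** Put $S(x)=\Pr[v\ge x]$ and $h=\Delta/2$. Choose $z$ with $p=\Pr[z<\rho_1\le z+h]>0$. It suffices to find $\eta\in(0,1)$ such that $S(y+h)\ge\eta S(y)$ for all $y$, since four applications give (2) with $\varepsilon_2=4c\ln(1/\eta)$.

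Suppose that a given $\eta\in(0,1)$ fails at some $y$. Then $S(y)>0$. Let $n=\lceil 1/(\sqrt\eta\,S(y))\rceil$. The maximum of $n$ independent query noises lies outside $[y,y+h)$ with probability at most
$$(1-S(y))^n+nS(y+h)\ \le\ e^{-1/\sqrt\eta}+\sqrt\eta+\eta\ =:\ \gamma .$$

Fix neighbors $D\ne D'$ and set all thresholds to $0$. Ask $n$ copies of the query $z-y-h+\Delta\mathbf 1[X=D']$, followed by $n$ copies of $z-y+h-\Delta\mathbf 1[X=D']$. Define
$$L=z-y-h+\max_{i\le n}v_i,\qquad U=z-y+h+\max_{n<i\le2n}v_i .$$
Let $O$ be the set of outputs whose first $\top$ occurs in the second block. Then $\mathcal M(D)\in O$ exactly when $L<\rho_1\le U$, and $\mathcal M(D')\in O$ exactly when $L+\Delta<\rho_1\le U-\Delta$.

Except with probability at most $2\gamma$, we have $L\in[z-h,z)$ and $U\in[z+h,z+2h)$. In that case the first interval contains $(z,z+h]$, and the second is empty because $U-L<3h<2\Delta$. Privacy therefore gives
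$$p-2\gamma\ \le\ \Pr[\mathcal M(D)\in O]\ \le\ e^{\varepsilon}\Pr[\mathcal M(D')\in O]\ \le\ 2e^{\varepsilon}\gamma .$$
Since $\gamma\to0$ as $\eta\to0$, no sufficiently small $\eta$ can fail. ∎
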